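# Separation Without the One-Bit-Matching Condition: Zero-Mean Random Learning Rules for Prewhitened ICA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-bit-matching conjecture of independent component analysis (ICA) proposes that a likelihood algorithm needs one bit per source, the sign of its kurtosis. We study what happens when no bit is supplied and the model densities are redrawn at random in every iteration, so that the update has mean zero. For prewhitened square mixtures with at most one Gaussian source, and with exact expectations, we prove three results. First, the natural gradient rule with random extended Infomax models is stable at all $2^n n!$ feasible solutions. Second, if no source characteristic function vanishes on an interval, this rule separates almost surely from every initial value exactly when pairwise mean independence of the outputs forces separation. The latter can fail only in the presence of a degenerate pair of sources, such as two with the same symmetric law. Third, one more zero-mean term removes both restrictions, provided the third absolute moments are bounded and the step size is small relative to that bound. When all sources are non-Gaussian, a mini-batch variant of the last rule, with sinusoidal scores and Gram–Schmidt orthogonalization, has cost polynomial in the dimension, the moment bound, the inverse accuracy and the inverse non-Gaussianity.

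## 1 Introduction

In independent component analysis (ICA) one observes $x=As$, where $s\in\mathbb R^n$ has independent components and $A$ is an unknown invertible matrix. A demixing matrix $W$ produces the outputs
$$y=Wx=Rs,\qquad R=WA. \tag{1}$$
It is a *feasible solution* if $y$ recovers $s$ up to order and scale. These solutions are identifiable when at most one source is Gaussian [1]. The likelihood and minimum mutual information methods [2,3] choose model densities $p_i$ and perform a local search on
$$D(W)=-H(y)-\sum_{i=1}^n E\log p_i(y_i), \tag{2}$$
where $H$ is the entropy. The basic question about these methods is how much the models must know about the sources.

The one-bit-matching conjecture [4] answers that it suffices to match the signs of the kurtoses. For a fourth-order simplification of (2), it was proved for global optima in [5], and for local optima with two sources in [6]. Ma, Chen and Amari [7] showed that, with $p$ super-Gaussian sources, $p!(n-p)!$ permutations are stable under matching, while others can be saddle points or extrema of the opposite type. Xu [8] stated a general local version for the same simplified objective, and its equal-weight case is settled in [9,10].

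For the exact objective, matching is not sufficient. The kurtosis sign does not determine stability [11,12], and spurious optima have been observed under matching [13]. Yet some matching has appeared necessary, because no fixed nonlinearity is stable for all sources [14]. Practical algorithms therefore estimate a sign or a curvature from the data [11,15,16]. They can still have spurious attractors [17], and global guarantees for fixed-point iterations require shape conditions on the contrast [18,19].

In this paper we show that matching is not necessary either. We start from the fact, visible in [7], that a feasible solution is a critical point whichever model is used. We draw new models in each iteration, independently of the data, so that a step and its reverse are equally likely. For prewhitened data with at most one Gaussian source, we prove the following.

- The natural gradient rule becomes stable at every feasible solution (Theorem 1).
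- If no source characteristic function vanishes on an interval, it separates from every initial value, apart from an exactly described degenerate case (Theorem 2).
- With one more zero-mean term, and a step size small relative to a third-moment bound, it separates all such mixtures with finite third moments, from every initial value (Theorem 3).

These three results use exact expectations. Theorem 4 gives polynomial iteration and sample bounds for a Gram–Schmidt variant when all sources are non-Gaussian.

Spectral methods based on the characteristic function [20,21] already handle general non-Gaussian sources, and we do not claim to improve their complexity. Random features have also been used to approximate a kernel contrast [22]. Our rules differ from these in that they have no objective on average and adapt nothing except $W$. The local mechanism is the classical stabilization by multiplicative noise [23], and the global one resembles the martingale argument for repeated quantum measurements [24]. Lemma 3 and the "twins" of Section 3 are related to the classical regression characterizations in [25]. Pairwise mean independence is studied as a source model in [26].

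Section 2 defines the rules and gives four lemmas. Section 3 contains the main results, and Section 4 concludes.

## 2 The Learning Rules and Four Lemmas

Throughout, $n\ge2$, the sources are independent with mean zero and variance one, and at most one is Gaussian. The data are whitened, so $A$ and $W$ are orthogonal. The feasible solutions are those for which $R$ is a signed permutation matrix. We write $E$ for expectation over the data and $\mathbb E$ for expectation over the randomness of the algorithm.

In each iteration, output $i$ receives the model
$$p_i(y)\propto e^{-y^2/2}\cosh^{a_i}(y+\theta_i),\qquad g_i(y)=a_i\tanh(y+\theta_i), \tag{3}$$
where all amplitudes $a_i$ and offsets $\theta_i$ are independent and uniform on $[-1,1]$. We call $g_i$ the score. The values $\theta_i=0$, $a_i=\pm1$ give the two nonlinearities of extended Infomax [15].

Let $w_i$ be the $i$th row of $W$, written as a column, and let $P_i=I-w_iw_i^T$. We consider two directions:
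$$\text{Rule A:}\quad d_i=P_iE[x\,g_i(y_i)],$$
$$\text{Rule B:}\quad d_i=P_iE[x\,g_i(y_i)]+P_iE[f_i(y_i)(xx^T-I)]P_iz_i .$$
Here $f_i$ is an independent copy of $g_i$, and $z_i$ is an independent uniform unit vector. Both are also redrawn in each iteration. The update, with a constant step size $\eta>0$, is
$$W\leftarrow e^{\eta\Xi}W,\qquad \Xi_{ik}=d_i\cdot w_k-d_k\cdot w_i. \tag{4}$$
Under Rule A, $\Xi_{ik}=E[g_i(y_i)y_k-g_k(y_k)y_i]$, so (4) is the natural gradient step for (2) on the orthogonal group. Under both rules $\Xi$ and $-\Xi$ have the same law.

By orthogonal invariance we may take $x=s$ and $W=R$, with rows $r_i$. When discussing a single row we drop its index and write $r$, $y=r\cdot s$ and $d$; then $r_j$ and $d_j$ denote coordinates.

A *move of row $i$* is an update in which the amplitudes of all other outputs are zero. It applies to every row the rotation through $\alpha=\eta|d|$ in the plane spanned by $r=r_i$ and $d$. In particular,
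$$r\mapsto r\cos\alpha+(d/|d|)\sin\alpha. \tag{5}$$

Let $\varphi_j$ be the characteristic function of $s_j$. On $[-1,1]$ we have $\operatorname{Re}\varphi_j\ge1/2$, so $\psi_j=\log\varphi_j$ is $C^2$ there and $|\psi_j'(u)|\le2|u|$. If $\psi_j(u)=-u^2/2$ near zero, then $s_j$ has the Gaussian moments and is Gaussian.

**Lemma 1.** *Let $\zeta$, $\zeta y$ and $\xi$ be integrable, with $E\zeta=0$. If $E[\zeta g(y)+\xi g'(y)]=0$ for all $g=\tanh(\cdot+\theta)$, $|\theta|\le1$, then the same holds for all $g(y)=e^{\mathrm ity}$, $t\in\mathbb R$.*

**Proof:** Let $U$ be independent and uniform on $[0,1]$. The expression equals $E[\zeta y\,g'(Uy)+\xi g'(y)]=\int g'\,d\nu$ for a finite signed measure $\nu$. The function $\theta\mapsto\int\operatorname{sech}^2(u+\theta)\,d\nu(u)$ is analytic, so it vanishes on all of $\mathbb R$. The Fourier transform of $\operatorname{sech}^2$ has no zeros, hence $\nu=0$. □

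**Lemma 2.** *Suppose the scores and their derivatives are bounded by one. Then $d_j=r_jc_j$, where $|c_j|\le2$ under Rule A. Under Rule B, $|c_j|\le8M$ if $\max_jE|s_j|^3\le M$.*

**Proof:** Put $y_0=y-r_js_j$ and $\tilde z=Pz$. Averaging over $s_j$ first gives
$$E[s_jg(y_0)]=0,\qquad E[f(y_0)(s_j(\tilde z\cdot s)-\tilde z_j)]=0 .$$
Replacing $y_0$ by $y$ changes the first expression by at most $|r_j|$. It changes the second by at most $|r_j|(M+2)\le3M|r_j|$. Projection by $P$ subtracts from each ratio to $r_j$ a weighted average of these ratios, so it at most doubles the bound. □

**Lemma 3.** *Let $r$ be a unit vector with $r_jr_k\ne0$, $j\neq k$. Put $b=e_j/r_j-e_k/r_k$, so that $b\perp r$, and*
$$A_1(t)=E[(b\cdot s)e^{\mathrm ity}],\qquad A_2(t)=|b|^{-2}E[((b\cdot s)^2-|b|^2)e^{\mathrm ity}].$$
*Then*
$$\int_0^{|r_j|}|\psi_j'(u)+u|^2\,du\le20\int_0^1\big(|A_1|^2+|A_2|^2\big)\,dt. \tag{6}$$

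**Proof:** On $[0,1]$ let $F(t)=Ee^{\mathrm ity}$, so that $|F|\ge1/2$. Define
$$H_l(t)=\psi_l'(r_lt)/r_l+t\quad(l=j,k),\qquad G=H_j-H_k.$$
Differentiating the joint characteristic function in the direction $b$ gives $A_1=-\mathrm iFG$ and $A_2=-FQ$, where
$$Q=H_j'-\omega G'+|b|^{-2}G^2,\qquad \omega=(r_k|b|)^{-2}\le1 .$$
Integrate this identity from zero, and use $|G|\le4$ and $|b|^2\ge4$. In $L^2[0,1]$ we obtain $\|H_j\|\le2\|G\|+\|Q\|$. Hence
$$\|H_j\|^2\le5(\|G\|^2+\|Q\|^2)\le20(\|A_1\|^2+\|A_2\|^2).$$
The left side of (6) equals $|r_j|^3\|H_j\|^2$. □

We call $R_*$ *stable* if every update fixes it and the probability of converging to it exponentially fast tends to one as the initial value tends to $R_*$.

**Lemma 4.** *(a) Write $R=e^\Theta R_*$ with $\Theta$ skew-symmetric. Suppose that, uniformly in the draw,*
$$\Xi_{ik}=-h_{ik}\Theta_{ik}+o(|\Theta|)\qquad(i<k).$$
*If each $h_{ik}$ is symmetrically distributed, is not almost surely zero, and satisfies $\eta|h_{ik}|\le1$, then $R_*$ is stable.*

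*(b) Suppose all feasible solutions are stable, and every nonempty closed set of orthogonal matrices that is invariant under all updates contains one. Then, from every initial value, (4) converges almost surely and exponentially fast to a feasible solution.*

**Proof:** (a) After one step $\Theta_{ik}$ becomes $(1-\eta h_{ik})\Theta_{ik}+o(|\Theta|)$. Strict concavity gives $\mathbb E(1-\eta h_{ik})^{1/2}<1$. Put $V=\sum_{i<k}|\Theta_{ik}|^{1/2}$. There are then $q<1$ and $\delta>0$ such that one step multiplies $V$ by at most $q$ in expectation whenever $V\le\delta$.

Thus $q^{-m}V_m$, stopped on leaving $\{V\le\delta\}$, is a nonnegative supermartingale. The exit probability is at most $V_0/\delta$. If there is no exit, then $V_m=O(q^m)$ almost surely.

(b) Take a countable base of open sets. Consider a pair $U,U'$ from it such that the probability of a step into $U'$ is bounded below by a positive constant on $U$. By the conditional Borel–Cantelli lemma, almost surely $U'$ is visited infinitely often if $U$ is.

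The update is continuous in $R$ and in the drawn parameters, whose law has full support. It follows that the set of limit points is almost surely invariant under all updates. It therefore contains a feasible solution. By stability, the conditional probability of the asserted convergence, given the past, exceeds $1/2$ infinitely often. Lévy's zero-one law finishes the proof. □

## 3 The Main Results

**Theorem 1.** *For whitened data with at most one Gaussian source, every feasible solution is stable under Rule A if $\eta\le1/4$. The same holds under Rule B if $\max_jE|s_j|^3\le M$ and $\eta\le1/(16M)$.*

**Proof:** Under these moment assumptions $\Xi$ is $C^1$ in $R$, and its derivative is jointly continuous in $R$ and the compactly supported parameters. The remainders below are therefore uniform.

Consider Rule A, and let $y=R_*s$. The first variation of $E[g_i(y_i)y_k]$ is
$$\sum_l\Theta_{il}E[g_i'(y_i)y_ly_k]+\sum_l\Theta_{kl}E[g_i(y_i)y_l]. \tag{7}$$
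By independence, $\Xi$ vanishes at $R_*$. Only $l=k$ survives in the first sum, and only $l=i$ in the second. Thus
$$h_{ik}=\beta_{ik}+\beta_{ki},\qquad \beta_{ik}=E[y_ig_i(y_i)-g_i'(y_i)y_k^2].$$
The two summands are independent, symmetric and bounded by $2$. If $\beta_{ik}=0$ almost surely, Lemma 1 gives
$$E[y_ie^{\mathrm ity_i}]=\mathrm it\,E[y_k^2e^{\mathrm ity_i}]. \tag{8}$$
For independent $y_i,y_k$ this says that the characteristic function of $y_i$ satisfies $F'=-tF$, so $y_i$ is Gaussian. This cannot hold for both $i$ and $k$, and Lemma 4(a) applies.

For Rule B, relabel the sources and change their signs so that $R_*=I$. By Lemma 2, $d_i$ vanishes at $r_i=e_i$, and its $k$th coordinate vanishes whenever $r_{ik}=0$. That coordinate is therefore $c_{ik}\Theta_{ik}+o(|\Theta|)$ with $|c_{ik}|\le8M$. Hence $h_{ik}=-c_{ik}-c_{ki}$. This is the coefficient for Rule A plus an independent symmetric term, so Lemma 4(a) applies again. □

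**Remark 1.** Redrawing is essential. Consider any fixed rule $\Xi=E[\Psi(y)]$, where $\Psi$ is skew-symmetric and $C^1$ with polynomially bounded derivatives. Its Jacobian at $R=I$ is linear in each source law, and it is zero when all sources are Gaussian.

Choose two non-Gaussian standardized densities whose average is the Gaussian density, and assign one of them to each source. The $2^n$ resulting Jacobians average to zero, so one has nonnegative trace. For those sources, $R=I$ is not an exponentially stable fixed point. This extends the observation of [14].

We now turn to the global behavior of Rule A. Call two sources $s_j,s_k$ *twins with ratio* $\rho\neq0$ if
$$E[s_j-\rho s_k\mid \rho s_j+s_k]=0 .$$
Taking Fourier transforms and integrating shows that twins satisfy
$$\psi_j(\rho u)=\rho^2\psi_k(u)\quad\text{near }u=0. \tag{9}$$
Call them *symmetric twins* if both $\rho$ and $-\rho$ are ratios.

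**Theorem 2.** *Assume that the data are whitened, at most one source is Gaussian, and no $\varphi_j$ vanishes on an interval. For Rule A with $\eta\le1/4$, the following are equivalent.*

1. *From every initial value, the rule converges almost surely and exponentially fast to a feasible solution.*
2. *Every orthogonal $R$ whose outputs satisfy $E[y_k\mid y_i]=0$ for all $i\ne k$ is a signed permutation.*

*Both hold if there are no symmetric twins. If two sources have the same symmetric law, both fail, and the $45^\circ$ rotation of these two sources is stable.*

**Proof:** A matrix with $E[y_k\mid y_i]=0$ for all $i\neq k$ is fixed by every update, so 1 implies 2. Steps 1–3 prove the converse, and Step 4 proves the remaining assertions.

*Step 1: invariant hyperplanes.* By (9), a twin of a Gaussian source is Gaussian, so twins are non-Gaussian. Suppose a pair had two ratios of different modulus. Then $\psi_j(\lambda u)=\lambda^2\psi_j(u)$ near zero for some $0<|\lambda|<1$. Iteration would give $\psi_j(u)=-u^2/2$. Hence $|\rho|$ is unique for each pair.

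Say that $j,k\in\operatorname{supp}r$ are *tied at* $r$ if $r_j/r_k$ is a twin ratio for them, or if $j=k$. We claim that this holds exactly when $c_j=c_k$ for all scores. For $j\ne k$, in the notation of Lemma 3,
$$c_j-c_k=b\cdot d=E[(b\cdot s)g(y)],$$
which vanishes for a tied pair. Conversely, if it vanishes for all scores, Lemma 1 gives
$$E\big[(b\cdot s)e^{\mathrm it(r_js_j+r_ks_k)}\big]\prod_{l\ne j,k}\varphi_l(r_lt)=0\quad\text{for all }t.$$
The product is nonzero on a dense set, so the pair is tied.

Being tied is therefore an equivalence relation, and twin ratios multiply along chains of distinct sources. Call $r$ *balanced* if its support is a single tie class. Since $d\perp r$, this means that $d=0$ for all scores. By Lemma 1 it is equivalent to $E[s\mid y]=ry$. The matrices in condition 2 are thus exactly those whose rows are all balanced.

Let $\mathcal H$ be the finite set of hyperplanes $\{r_j=0\}$ and $\{r_j=\rho r_k\}$, where $\rho$ runs over the twin ratios of the pair. If $r$ lies in one of them, so does $d$. Moreover, $d$ is Lipschitz on the sphere with constant $O(|a|)$. For each unit normal $\nu$ to a member of $\mathcal H$, we therefore have
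$$|\nu\cdot d|\le C|a|\,|\nu\cdot r| .$$
By (5), there is $a_0>0$ such that a move with $|a|\le a_0$ preserves the sign ($+$, $-$ or $0$) of every $\nu\cdot r$ for the moving row. In Steps 2 and 3, only such moves are used.

Let $T(r)$ be the intersection of the members of $\mathcal H$ containing $r$, or $\mathbb R^n$ if there are none. It is spanned by the restrictions of $r$ to its tie classes. We shall use the following facts.

- There are finitely many subspaces $T(r)$.
- If $v\in T(r)$, then $T(v)\subseteq T(r)$.
- If $v$ is close enough to $r$, then $T(v)\supseteq T(r)$.
- A move of the row $r$ is a rotation inside $T(r)$, and the new row $r'$ has $T(r')=T(r)$.

*Step 2: steering one row.* Let $K(r)$ be the closure of the set that a row can reach from $r$ by its own moves. We claim that $K(r)$ spans $T(r)$ and contains the normalized restriction of $r$ to some tie class.

The set $K(r)$ lies in one closed orthant. Project it radially onto the simplex $\|v\|_1=1$ of that orthant. If $v\in K(r)$ is not balanced, moves with amplitudes $\pm a$ give two distinct points of $K(r)$ whose sum is a positive multiple of $v$. So the image of $v$ is not an extreme point of the convex hull. It follows that $r$ is a nonnegative combination of balanced vectors in $K(r)$.

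We now list the possible balanced vectors. Group $\operatorname{supp}r$ into families, putting $j$ and $k$ together if they have a twin ratio with the sign of $r_j/r_k$. On each family choose a vector $v$, with the signs of $r$, at which all its pairs are tied. Put $\ell_j=r_j/v_j>0$. The tie classes of $r$ are the level sets of $\ell$ within the families.

Moves preserve the order of the $\ell_j$ in each family, and limits of moves preserve it weakly. A balanced vector in $K(r)$ is therefore a positive multiple of the restriction of $v$ to an upper level set of $\ell$ in one family.

These restrictions form a basis of $T(r)$, and all coefficients of $r$ in this basis are positive. Consequently every one of them, normalized, lies in $K(r)$. The top level set of a family is a tie class, which proves the claim.

*Step 3: steering all rows.* We prove the following by induction on $|\mathcal I|$.

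> Let $\mathcal I$ be a set of row indices. Let $\Omega$ be a nonempty closed set of orthogonal matrices, invariant under moves of the rows in $\mathcal I$, on which the other rows are constant. Then $\Omega$ contains a matrix whose rows in $\mathcal I$ are all balanced.

The empty case is trivial. Otherwise choose $R\in\Omega$ and $i\in\mathcal I$ to maximize $\dim T(r_i)$, and put $T=T(r_i)$. We first show that
$$R'\in\Omega,\ \ T(r_i')=T\quad\Longrightarrow\quad\text{every row of $R'$ lies in $T$ or in $T^\perp$.} \tag{10}$$

Suppose row $k$ of $R'$ is not in $T$. Under moves of row $i$ it remains outside $T$. Assume that some move in a sequence of such moves changes it, so that $k\in\mathcal I$. As the amplitude of this move varies, row $k$ describes a circular arc parallel to the plane of rotation.

By finiteness, three points of the arc have the same subspace $T(\cdot)=T'$. Then $T'$ contains the plane of rotation, hence row $i$, hence $T$. It also contains a point outside $T$, contradicting maximality. So moves of row $i$ never change row $k$. That row is then orthogonal to $K(r_i')$, which spans $T$ by Step 2. This proves (10).

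Let $\mathcal J$ index the rows of $R$ lying in $T$. By (10) they span $T$. A row that is constant on $\Omega$ and has index outside $\mathcal I$ is orthogonal to $K(r_i)$, so $\mathcal J\subseteq\mathcal I$.

Let $\Omega_1$ consist of the matrices in $\Omega$ that agree with $R$ on the rows in $\mathcal J$. Apply to one of them a move of a row $k\in\mathcal I\setminus\mathcal J$. For very small amplitudes, the subspace of row $i$ contains $T$, and by maximality it equals $T$. By (10) and continuity, row $k$ stays in $T^\perp$. The plane of rotation therefore lies in $T^\perp$, and this plane does not depend on the amplitude.

Thus $\Omega_1$ is invariant under moves of the rows in $\mathcal I\setminus\mathcal J$. By induction it contains a matrix in which those rows are balanced.

Starting from that matrix, use Step 2 and compactness to bring row $i$ to a normalized tie-class restriction $u$. The rows outside $\mathcal J$ do not change. The rows in $\mathcal J\setminus\{i\}$ now span $T\cap u^\perp$. This subspace is obtained from $T$ by setting the coordinates of that class to zero, so it is an intersection of members of $\mathcal H$. Moves of these rows therefore rotate inside it and fix all other rows. Apply the induction hypothesis with the index set $\mathcal J\setminus\{i\}$ to the matrices in $\Omega$ that share those other rows. This completes the induction.

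Taking $\mathcal I=\{1,\dots,n\}$, condition 2 implies that every nonempty closed invariant set contains a feasible solution. Theorem 1 and Lemma 4(b) give condition 1.

*Step 4: the degenerate case.* Suppose all rows of $R$ are balanced and $R$ is not a signed permutation. Then two rows $i,l$ have overlapping supports. Orthogonality gives indices $j,k$ with $r_{ij}r_{lj}>0>r_{ik}r_{lk}$. The twin ratios $r_{ij}/r_{ik}$ and $r_{lj}/r_{lk}$ have opposite signs, so $s_j,s_k$ are symmetric twins.

Finally, let $s_1,s_2$ have the same symmetric law, which is necessarily non-Gaussian. Put $y_1=(s_1+s_2)/\sqrt2$, $y_2=(s_2-s_1)/\sqrt2$ and $y_l=s_l$ for $l\ge3$. These outputs are pairwise mean independent. Also $E[g'(y_i)y_ly_k]=0$ for distinct $i,k,l$. Hence (7) gives the same formula for $h_{ik}$ as in Theorem 1.

The outputs $y_1,y_2$ are non-Gaussian, so $h_{ik}$ is nondegenerate for each independent pair. For the pair $(1,2)$, equation (8) would read $\psi_1'(u)=u\psi_1''(u)$ near zero. This would make $s_1$ Gaussian. Lemma 4(a) now gives stability. □

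**Remark 2.** By (9), all odd moments of symmetric twins vanish whenever they exist. Twins with finite sixth moments and nonzero kurtoses also share the cumulant ratio $\kappa_6/\kappa_4^2$. Condition 2 therefore holds if all sources have nonzero skewness, even when they are identically distributed. It also holds if these cumulant ratios exist and are distinct. The assumption on $\varphi_j$ holds for all sources with exponentially decaying tails, including multimodal and discrete ones.

The second term of Rule B detects the dependence that remains between mean-independent outputs.

**Theorem 3.** *Assume that the data are whitened, at most one source is Gaussian, and $\max_jE|s_j|^3\le M$. If $\eta\le1/(16M)$, then from every initial value Rule B converges almost surely and exponentially fast to a feasible solution.*

**Proof:** Let $\Omega$ be a nonempty closed set invariant under all updates. Choose $R\in\Omega$ to minimize $(\|r_1\|_1,\dots,\|r_n\|_1)$ lexicographically. Suppose $R$ is not feasible. Let $r$ be its first row with two nonzero coordinates, say $j$ and $k$.

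By Lemma 2, $d$ is supported in $\operatorname{supp}r$. Moves of this row therefore fix the earlier rows, which are signed coordinate vectors. Suppose $d\ne0$ for some draw. Scale both amplitudes by $\pm\epsilon$, with $\epsilon$ small. The two resulting rows have the signs of $r$, so by (5) their $\ell_1$ norms average to $\|r\|_1\cos\alpha<\|r\|_1$. This contradicts minimality.

Hence $d=0$ for every draw. Take its inner product with the vector $b$ of Lemma 3, first with $f=0$, and then with $g=0$ and $z=b/|b|$. Lemma 1 gives $A_1=A_2=0$. By Lemma 3, $s_j$ is Gaussian, and by symmetry so is $s_k$. This is excluded, so $R$ is feasible. Theorem 1 and Lemma 4(b) finish the proof. □

Theorems 2 and 3 do not bound the time before exponential convergence begins. For a quantitative result, we modify Rule B in three ways.

- The scores $g_i,f_i$ are independent copies of $a\sin(ty+\theta)$, with $(a,t,\theta)$ uniform on $[-1,1]\times[0,1]\times[0,2\pi]$.
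- In each iteration, the expectations are replaced by averages over $N$ fresh independent observations, giving $\hat d_i$.
- The new rows are obtained by Gram–Schmidt orthonormalization of the vectors $w_i+\eta\hat d_i$, completed arbitrarily if these are dependent.

Non-Gaussianity is measured by
$$\gamma=\min_j\int_0^{1/\sqrt n}|\psi_j'(u)+u|^2\,du, \tag{11}$$
which is positive exactly when no source is Gaussian.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Assume that the data are whitened, no source is Gaussian, and $\max_jE|s_j|^3\le M$. Let $\eta=1/(16M)$, $0<\varepsilon<1/2$ and $\Lambda=nM/(\gamma\varepsilon)$. If*
$$N\ge\Lambda^C,\qquad m\ge Cn^3M^2\gamma^{-1}\log\Lambda,$$
*then, from every initial value, the $m$th iterate of the modified rule is within Frobenius distance $\varepsilon$ of a feasible solution with probability at least $1-\varepsilon$.*

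**Proof:** Put $\mu=\eta^2\gamma/(1920n^2)$. Let $\lambda=\Lambda^{-C_1}$ for a large absolute constant $C_1$, and let $L=\lceil\mu^{-1}\log(1/\lambda)\rceil$. For large $C$ we have $N\ge\lambda^{-9}$ and $m\ge nL$. Since the initial value is arbitrary, it suffices to treat time $nL$. All implied constants are absolute.

*Step 1: an exact step.* Let $r$ be a unit vector and $v=r+\eta d$. By Lemma 2, $v_l=r_l(1+\eta c_l)$ with $|\eta c_l|\le1/2$. Since $d\perp r$, we have $|v|\ge1$.

Let $J$ be a set of at least two coordinates that contains a largest coordinate $j$ of $r$ in modulus. Let $k$ be the next largest in $J$. We claim that
$$\mathbb E\sum_{l\in J}|v_l|^{1/2}\le\sum_{l\in J}|r_l|^{1/2}-n\mu|r_k|^{1/2}. \tag{12}$$
Each $c_l$ is symmetric, and $\tfrac12(\sqrt{1+u}+\sqrt{1-u})\le1-u^2/8$. Hence
$$\mathbb E|v_l|^{1/2}\le|r_l|^{1/2}\big(1-\eta^2\,\mathbb Ec_l^2/8\big).$$
This proves (12) if $r_k=0$. Otherwise, with $S=E[f(y)(ss^T-I)]$,
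$$c_j-c_k=E[(b\cdot s)g(y)]+(PSb)\cdot z .$$
The two terms are independent and centered. The first has variance $\frac16\int_0^1|A_1|^2$. The second has variance
$$\frac{\mathbb E|PSb|^2}{n}\ge\frac{\mathbb E(b^TSb)^2}{n|b|^2}\ge\frac1{6n}\int_0^1|A_2|^2 .$$
Since $|r_j|\ge n^{-1/2}$, Lemma 3 gives $\mathbb E(c_j-c_k)^2\ge\gamma/(120n)$. Thus $\mathbb Ec_j^2+\mathbb Ec_k^2\ge\gamma/(240n)$, and (12) follows.

*Step 2: sampling error.* Before projection, each coordinate of a sampled summand has $L^{3/2}$ norm at most $4M$. For independent centered variables, the von Bahr–Esseen inequality [27] states that $E|\sum X_l|^{3/2}\le2\sum E|X_l|^{3/2}$. It gives $\mathbb E\,\eta|\hat d-d|\le nN^{-1/3}$. Therefore, for each row and iteration,
$$\eta|\hat d-d|\le\lambda^2 \tag{13}$$
except with probability at most $n\lambda$.

*Step 3: the rows in order.* At time $iL$, let $j_i$ index a largest entry in modulus of row $i$ outside $\{j_1,\dots,j_{i-1}\}$. We show that, with high probability,
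$$|r_{il}|\le\lambda\quad\text{for all }l\notin\{j_1,\dots,j_i\}\text{ and all times in }[iL,nL]. \tag{14}$$
This is vacuous for $i=n$. Fix $i<n$, and put $I_0=\{j_1,\dots,j_{i-1}\}$ and $J=I_0^c$. Let $\sigma$ be the first time at which (14) fails for an earlier row, or (13) has failed in the step just taken.

Consider times from $(i-1)L$ onward, before $\sigma$. Split the first $i-1$ rows into column blocks $B_{I_0},B_J$. Then $\|B_J\|\le n\lambda$. Since $B_{I_0}B_{I_0}^T=I-B_JB_J^T$, we have $\|B_{I_0}^{-1}\|\le2$. Orthogonality now gives, for row $r=r_i$,
$$|r_{I_0}|\le2n\lambda. \tag{15}$$
In particular, the largest coordinate of $r$ lies in $J$. With $k$ as in Step 1, define
$$\Phi=\sum_{l\in J}|r_l|^{1/2}-1+4n^2\lambda^2 .$$
By (15), $\Phi\ge\sum_{l\in J}(|r_l|^{1/2}-r_l^2)$. As $|r_k|\le2^{-1/2}$, it follows that
$$0.4\,|r_k|^{1/2}\le\Phi\le n|r_k|^{1/2}+4n^2\lambda^2. \tag{16}$$

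Suppose the next time is also before $\sigma$, and put $\hat v=r+\eta\hat d$. Projection against the new earlier rows changes $\hat v_J$ by
$$-B_J^T(B_{I_0}\hat v_{I_0}+B_J\hat v_J)=O(n^2\lambda^2).$$
The projected vector thus has $J$-part $v_J+O(n^2\lambda^2)$. Its norm is at least $1-O(n^2\lambda^2)$, because $|v|\ge1$ and $|v_{I_0}|\le4n\lambda$. After normalization,
$$\Phi_{\rm new}\le\sum_{l\in J}|v_l|^{1/2}-1+C_2n^2\lambda .$$
For a large absolute $C_2$, the right side is nonnegative for every draw.

Put $U_m=\Phi_m\mathbf 1_{\{\sigma>m\}}$. Equations (12) and (16) give
$$\mathbb EU_{m+1}\le(1-\mu)\,\mathbb EU_m+O(n^2\lambda).$$
Hence $\mathbb EU_m=O(n^2\lambda/\mu)$ for $iL\le m\le nL$. By (16) and Markov's inequality, at each such time
$$\mathbb P(\sigma>m,\ |r_k|>\lambda)=O(n^2\lambda^{1/2}/\mu).$$
Before $\sigma$, a coordinate in $J$ of size at most $\lambda$ has size at most $3\lambda<n^{-1/2}$ one step later. So, outside these exceptional events, the leading index remains $j_i$ and (14) holds.

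Summing over rows and times, the total failure probability is $O(n^4L\lambda^{1/2}/\mu)$. On success, (14) and (15), the latter applying also to row $n$, place $R$ within $O(n^{3/2}\lambda)$ of a signed permutation at time $nL$. Both bounds are at most $\varepsilon$ when $C_1$ is large. □

**Remark 3.** Fix $q\ge3$ and $0<\delta\le1/2$. Suppose each source has a cumulant of some order in $\{3,\dots,q\}$ of modulus at least $\delta$, and $E|s_j|^{q+1}\le1/\delta$. Then $\psi_j'(u)+u$ is a polynomial of degree less than $q$, with a coefficient of modulus at least $\delta/q!$, plus a remainder bounded by $\delta^{-O_q(1)}|u|^q$.

Equivalence of norms for polynomials on a short interval gives $\gamma\ge(\delta/n)^{O_q(1)}$. The whole cost in Theorem 4 is then polynomial in $n$, $1/\delta$ and $1/\varepsilon$, taking $M=1/\delta$. The rule uses neither the orders nor the signs of these cumulants.

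In summary, random models turn every feasible solution into a stable one, including those that are saddle points or extrema of the wrong type under fixed matching. Under the assumptions of Theorem 2, only symmetric twins can obstruct global separation by the likelihood gradient. Rule B removes this obstruction.

## 4 Conclusions

For prewhitened mixtures with at most one Gaussian source, we have shown that a learning rule need neither know nor estimate the kurtosis signs. With exact expectations, the natural gradient with randomly redrawn models is stable at every feasible solution. When no source characteristic function vanishes on an interval, we have determined exactly when it separates from every initial value. With a second zero-mean term and a step size set by a third-moment bound, separation holds for all sources obeying that bound.

Polynomial iteration and sample bounds were proved for the Gram–Schmidt variant with non-Gaussian sources. The sample exponent is not optimized, and a polynomial bound for the symmetric update (4) remains open.
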